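\documentclass[a4paper,fleqn]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\val}{\operatorname{val}}

\title{An $O(K^{-2})$ Rescaled Predictor--Corrector Method for Monotone Absolute Value Equations and Separable Inclusions with Bounded Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

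\begin{document}
\maketitle

\begin{abstract}
We study the monotone absolute value equation (AVE) $Ax-|x|=b$ through the inclusion
$0\in F(y)+\partial G(y)$, where $F$ is maximal monotone and $G$ is convex and separable.
Douglas--Rachford splitting reduces the gap of such an inclusion at the rate $O(K^{-1})$.
We propose a rescaled predictor--corrector (RPC) method that attains $O(K^{-2})$ without
smoothness or strong monotonicity, provided that the entries of a primal--dual solution
are bounded by known constants $\alpha$ and $\beta$. After $K$ resolvents of $F$, taken in
at most $\log_2K$ diagonal metrics, the averaged gap per coordinate is
$O(\alpha\beta K^{-2})$ with an absolute constant. Bounds in the normalized $\ell_r$ norm,
$r\geq2$, give the rate $K^{-2+2/r}$. For an AVE with monotonicity margin $m$ and a
delocalized solution, $O(m^{-1/4}/\epsilon)$ linear solves reduce the error to $\epsilon$
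times its a priori bound. At fixed accuracy this is the square root of the
Douglas--Rachford bound. In high dimension, the exponents $2-2/r$ and $1/4$ are
worst-case optimal among deterministic methods that access $A$ through products and
diagonally shifted solves, without transposes.
\end{abstract}

\noindent\textbf{Keywords:} absolute value equation; monotone inclusion; Douglas--Rachford
splitting; diagonal rescaling; oracle complexity

\noindent\textbf{MSC:} 65H10; 65K05; 90C33; 90C60

\section{Introduction}

The absolute value equation (AVE)
\begin{equation}\label{eq:ave}
    0=\Phi(x):=Ax-|x|-b,\qquad A\in\R^{n\times n},\quad b\in\R^n,
\end{equation}
asks for a zero of a map that is affine on each orthant, and it is one way of writing the
linear complementarity problem \cite{MM}. Many of its solvers are built on linear systems
with a diagonally shifted copy of $A$. These include generalized and smoothing Newton
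methods \cite{Man,CQZ}, Picard iteration \cite{RHF}, Douglas--Rachford splitting \cite{CYH}
and single-flip pivoting \cite{CX}. Wang and Xia \cite{WX} showed that $\Phi$ is monotone
exactly when $\sym(A):=(A+A^\top)/2\succeq I$. They designed a predictor--corrector method
that treats the absolute value by an exact scalar proximal step and needs only products
with $A$. Its guarantees deteriorate with $n$ and with the column norms of $A$, and in
their experiments it is effective for localized solutions and a moderate skew-symmetric
part. We address the complementary case of a spread-out solution and an arbitrary
skew-symmetric part, together with the extension to other nonsmooth equations that they
leave open.

The natural setting for both questions is the inclusion
\begin{equation}\label{eq:inclusion}
    0\in F(y)+\partial G(y),\qquad G(y)=\sum_{i=1}^n g_i(y_i),
\end{equation}
with $F$ maximal monotone and each $g_i$ closed, proper and convex. We count resolvents of
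$F$ in diagonal metrics, which are linear solves when $F$ is affine. The Douglas--Rachford
and Peaceman--Rachford methods \cite{LM} have an ergodic gap of order $K^{-1}$ after $K$
resolvents, and this order is sharp for them \cite{HY,DY}. Known $O(K^{-2})$ or linear
rates rely on smoothness or strong convexity \cite{GOSB,PSB,GB}. Anchoring \cite{Kim}
gives $O(K^{-2})$ for the squared fixed-point residual, which again corresponds to a gap of
order $K^{-1}$. Adaptive diagonal metrics are studied in \cite{ATM,ZGU,PCP}; the guarantees
in \cite{ZGU} are trajectory dependent or local. Barrier smoothing has been combined with
splitting in \cite{LMYZ}, with a complexity of order $\epsilon^{-1}\log\epsilon^{-1}$, and
\cite{XF} rescales a first-order method by the barrier Hessian. Interior-point methods
\cite{KMY} and reweighted least squares \cite{EV} depend more mildly on the accuracy, but
their bounds contain the factors $\sqrt n$ and $n^{1/3}$, respectively; see also
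\cite{MVV} for recent work on Newton steps for complementarity problems. We know of no
earlier bound for \eqref{eq:inclusion}, or even for linear programs with bounded solutions,
that decays faster than $K^{-1}$ uniformly in the dimension and the data.

We propose a rescaled predictor--corrector (RPC) method that has such a bound. Its
predictor moves each coordinate to the midpoint of an approximate subdifferential, and its
corrector is one resolvent of $F$. The lengths of these subdifferentials determine the next
diagonal metric. We prove three results, all for exact predictors and correctors.
\begin{enumerate}
\item If a primal--dual solution has entries bounded by known $\alpha$ and $\beta$, the
averaged gap is at most $1134\,n\alpha\beta/K^2$, and at most $\log_2K$ metrics are used.
Under the same hypothesis the fixed-metric bound is $O(n\alpha\beta/K)$. Bounds in the
normalized $\ell_r$ norm, $2\leq r\leq\infty$, give the rate $K^{-2+2/r}$. This covers linear
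programs, monotone complementarity problems and nonsmooth convex minimization with a
separable Lipschitz term.
\item Let $\sym(A)\succeq(1+m)I$ with $0<m\leq1$, and let the solution be delocalized in the
sense of \eqref{eq:delocalized}, with a known constant $\chi\geq1$. Then
$O(\chi m^{-1/4}/\epsilon)$ solves give an error of at most $\epsilon\|b\|/m$, for
$0<\epsilon<1$. The contraction estimate of \cite{GB} gives
$O(m^{-1/2}\log\epsilon^{-1})$ solves, so the new bound is smaller when
$\epsilon\gg\chi m^{1/4}$.
\item In dimension $n\geq CK^6$, no deterministic method using products with $A$ and
diagonally shifted solves, without transposes, improves the worst-case exponents $2-2/r$
and $1/4$.
\end{enumerate}

Section~\ref{sec:structure} casts the AVE in the form \eqref{eq:inclusion} and constructs the
predictor. The algorithm is given in Section~\ref{sec:method} and analyzed in
Section~\ref{sec:convergence}. Section~\ref{sec:lower} proves the lower bound.

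\section{AVE structure and coordinate predictor}\label{sec:structure}

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_{D^{-1}}^2=\langle z,D^{-1}z\rangle$, and
$\|z\|_{(r)}=n^{-1/r}\|z\|_r$ for the normalized $\ell_r$ norm, which is nondecreasing in $r$.
Products, quotients and powers of vectors are componentwise, as are
$x^\pm=\max\{\pm x,0\}$. The conjugate of $G$ is $G^*$, and $\one$ is the all-ones vector.

\subsection{Structured splitting and gap function}

Let $\C:=\{(y,v):-v\in F(y)\}$. A \emph{solution pair} of \eqref{eq:inclusion} is a pair
$(y,v)\in\C$ with $v\in\partial G(y)$. By Minty's theorem \cite{Minty}, a monotone $F$ is
maximal exactly when $I+F$ is onto. In that case the system
\begin{equation}\label{eq:resolvent}
    (y,v)\in\C,\qquad Dy-v=c
\end{equation}
has a unique solution for every positive diagonal $D$ and every $c$. We call
\eqref{eq:resolvent} a resolvent in the metric $D$.

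The condition $\sym(A)\succeq(1+m)I$ implies $\sigma_{\min}(A)\geq1+m$. The following form of
the complementarity reformulation in \cite{MM} needs only the weaker condition.

\begin{proposition}\label{prop:ave}
Let $\sigma_{\min}(A)\geq1+m$ with $m\geq0$, let $G$ be the indicator of $\R^n_+$, and set
\[
    \C=\{(y,v):A(y+v)-(y-v)=b\}.
\]
Then $\C$ defines a maximal monotone $F$, and the solution pairs are the pairs $(x^+,-x^-)$
with $\Phi(x)=0$. For $(y,v),(y',v')\in\C$, with $x=y+v$ and $x'=y'+v'$,
\begin{equation}\label{eq:strong}
    -\langle y-y',v-v'\rangle\geq\frac m2\|x-x'\|^2 .
\end{equation}
The resolvent \eqref{eq:resolvent} is $y=(I+D)^{-1}(x+c)$, $v=x-y$, where
\begin{equation}\label{eq:ave-solve}
    (A-E)x=b+2(I+D)^{-1}c,\qquad E:=(I-D)(I+D)^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
The relation $v\in\partial G(y)$ says that $y=x^+$ and $v=-x^-$ for $x=y+v$, and then
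$y-v=|x|$. This identifies the solution pairs. For two pairs in $\C$ we have
$A(x-x')=(y-y')-(v-v')$, so
\[
    -4\langle y-y',v-v'\rangle=\|A(x-x')\|^2-\|x-x'\|^2\geq2m\|x-x'\|^2 .
\]
The equations $x=y+v$ and $Dy-v=c$ give the stated $y$ and $v$, and
$y-v=Ex+2(I+D)^{-1}c$. Hence membership in $\C$ is \eqref{eq:ave-solve}. This system is
nonsingular because $\|E\|<1$, which also proves maximality.
\end{proof}

For a test pair $(\xi,\eta)\in\dom G\times\dom G^*$, define the gap
\begin{equation}\label{eq:gap}
    \Psi(y,v;\xi,\eta):=\langle y,\eta\rangle+\langle\xi,v\rangle-\langle y,v\rangle-G(\xi)-G^*(\eta).
\end{equation}
Its supremum over all test pairs is $G(y)+G^*(v)-\langle y,v\rangle$, which vanishes exactly
when $v\in\partial G(y)$. If $(\xi,\eta)$ is a solution pair and $(y,v)\in\C$, then
\begin{equation}\label{eq:gap-solution}
    \Psi(y,v;\xi,\eta)=-\langle y-\xi,v-\eta\rangle\geq0 .
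\end{equation}

From now on we assume that
\begin{equation}\label{eq:nondegenerate}
    \text{no $\dom g_i$ and no $\dom g_i^*$ is a single point.}
\end{equation}
This holds for the AVE. It costs nothing when the test pairs have entries in a known
interval $[-M,M]$. Indeed, we may add the indicator of $[-M,M]$ to an affine $g_i$, and
replace a $g_i$ with domain $\{t_0\}$ by $g_i(t_0)+M|t-t_0|$. Neither change decreases $\Psi$
at such test pairs.

\subsection{Exact midpoint predictor}

Fix one function $g=g_i$ and a parameter $\tau>0$, and let $U$ be the interior of $\dom g^*$.
For $q\in U$, the function $\varphi_q(t):=g(t)+g^*(q)-qt$ is closed, convex and coercive,
with minimum value zero. By \eqref{eq:nondegenerate}, its sublevel set
\begin{equation}\label{eq:interval}
    I(q):=\{t:\varphi_q(t)\leq2\tau^2\}=[\,p(q)-\ell(q),\ p(q)+\ell(q)\,]
\end{equation}
is a compact interval with $\ell(q)>0$. It is the $2\tau^2$-subdifferential of $g^*$ at $q$.
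We use its midpoint $p(q)$ in place of a subgradient, and record the weight
$\rho(q):=\tau/\ell(q)$.

\begin{lemma}[Coordinate certificate]\label{lem:certificate}
Let $q\in U$, $p=p(q)$ and $\rho=\rho(q)$. For all $\xi,\eta\in\R$,
\begin{equation}\label{eq:certificate}
    (p-\xi)(q-\eta)+g(\xi)+g^*(\eta)-\xi\eta
    \geq\tau\Bigl(\rho|\xi-p|+\frac{|\eta-q|}{\rho}\Bigr)-3\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\ell=\ell(q)$. We first show that
\begin{equation}\label{eq:growth}
    g(\xi)+g^*(q)-q\xi\geq\frac{\tau^2}{\ell}|\xi-p|-\tau^2 .
\end{equation}
On $I(q)$ the right-hand side is nonpositive. Let $\xi>p+\ell$, and let $t_0\in I(q)$ be a zero
of $\varphi_q$. For $p+\ell<t<\xi$, convexity gives
\[
    \varphi_q(\xi)\geq\frac{\xi-t_0}{t-t_0}\,\varphi_q(t)\geq2\tau^2\,\frac{\xi-p-\ell}{t-p+\ell}.
\]
Letting $t\downarrow p+\ell$ proves \eqref{eq:growth}. The case $\xi<p-\ell$ is symmetric.

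Next, for $t=p\pm\ell$ we have $g^*(\eta)\geq\eta t-g(t)\geq(\eta-q)t+g^*(q)-2\tau^2$. Choosing
the better sign gives
\[
    g^*(\eta)-g^*(q)-p(\eta-q)\geq\ell|\eta-q|-2\tau^2 .
\]
The sum of this inequality and \eqref{eq:growth} is \eqref{eq:certificate}.
\end{proof}

For an ordinary proximal step, the left-hand side of \eqref{eq:certificate} is only known to
be nonnegative. The midpoint gives up $3\tau^2$ and gains information on both $\xi$ and
$\eta$, with reciprocal weights.

\begin{proposition}\label{prop:predictor}
For all $d>0$ and $w\in\R$, the equation
\begin{equation}\label{eq:predictor}
    d\,p(q)+q=w
\end{equation}
has exactly one solution $q\in U$.
\end{proposition}

\begin{proof}
Let $q<q'$ in $U$, let $t=\max I(q)$, and let $t'$ be a zero of $\varphi_{q'}$. If $t>t'$, then
\[
    \varphi_{q'}(t)=g(t)-g(t')-q'(t-t')\leq g(t)-g(t')-q(t-t')\leq\varphi_q(t)\leq2\tau^2 .
\]
So $t\leq\max I(q')$ whether or not $t>t'$. By symmetry, both endpoints of $I(q)$ are
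nondecreasing in $q$.

Let $q_k\to q$ in $U$. Since $g$ is closed and $g^*$ is continuous on $U$, limits of points of
$I(q_k)$ lie in $I(q)$. Every $t$ with $\varphi_q(t)<2\tau^2$ lies in $I(q_k)$ for large $k$, and
such points are dense in $I(q)$. Thus both endpoints are continuous, and $dp(q)+q$ is
continuous and strictly increasing.

This function clearly diverges at an infinite end of $U$. By \eqref{eq:growth},
$q\pm\tau^2/\ell(q)\in\dom g^*$, so $\ell(q)\to\infty$ at a finite end. Monotonicity of the
endpoints then gives $p(q)\to+\infty$ at a finite upper end and $p(q)\to-\infty$ at a finite
lower end. Hence the function is onto $\R$.
\end{proof}

For the indicator of $\R_+$ we have $U=(-\infty,0)$ and $I(q)=[0,2\tau^2/|q|]$. In this case
$pq=-\tau^2$, and \eqref{eq:predictor} is solved by
\begin{equation}\label{eq:explicit}
    p=\frac{w+\sqrt{w^2+4d\tau^2}}{2d},\qquad q=w-dp,\qquad \rho=\frac\tau p=\sqrt{\frac{|q|}{p}} .
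\end{equation}
This is the classical square-root smoothing of the absolute value \cite{CH,CQZ}.

\section{The rescaled predictor--corrector method}\label{sec:method}

\subsection{The RPC iteration}

The inputs are two scales $\alpha,\beta>0$ and an exponent $r\in[2,\infty]$. Set
$\gamma:=1/(r-1)$, with $\gamma=0$ for $r=\infty$. We work in the variables $y/\alpha$ and
$v/\beta$. This replaces $F$ by $\beta^{-1}F(\alpha\,\cdot)$ and $G$ by
$(\alpha\beta)^{-1}G(\alpha\,\cdot)$, and it divides $\Psi$ by $\alpha\beta$. The algorithm and the
two lemmas below refer to this normalized problem.

RPC runs in stages. Within a stage, $\tau$ and $D=\diag(d)$ are fixed, and $\avg$ denotes the
mean over the iterations of that stage. At its end we form
\begin{equation}\label{eq:means}
    h:=\avg(\rho^k),\qquad
    \hat p:=\frac{\avg(\rho^kp^k)}{\avg(\rho^k)},\qquad
    \hat q:=\frac{\avg(q^k/\rho^k)}{\avg(1/\rho^k)} .
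\end{equation}
Let $\clip(z,\theta)$ be the componentwise projection of $z$ onto $[-\theta,\theta]$. The next stage
starts from
\begin{equation}\label{eq:rescale}
\begin{aligned}
    &\tilde p:=\clip\bigl(\hat p,(h/\tau)^\gamma\bigr),\qquad
     \tilde q:=\clip\bigl(\hat q,(h\tau)^{-\gamma}\bigr),\\
    &D:=\diag(h^{1-\gamma}),\qquad w:=D\tilde p+\tilde q .
\end{aligned}
\end{equation}
For $r=\infty$, both vectors are clipped to $[-1,1]^n$ and $D=\diag(h)$.

\begin{algorithm}[t]
\caption{Rescaled predictor--corrector method (RPC)}
\label{alg:rpc}
\begin{algorithmic}[1]
\Require the normalized problem, $\gamma\in[0,1]$, and a number of stages $J\geq1$
\State Set $D=I$ and $w=0$
\For{$j=1,\ldots,J$}
    \State Set $\tau=2^{-j}$ and $K_j=\lceil8\cdot2^{(j-1)(1+\gamma)}\rceil$
    \For{$k=1,\ldots,K_j$}
        \State Predictor: solve \eqref{eq:predictor} in each coordinate to obtain $p^k,q^k,\rho^k$ with $Dp^k+q^k=w$
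        \State Corrector: find $(y^{j,k},v^{j,k})\in\C$ with $Dy^{j,k}-v^{j,k}=Dp^k-q^k$
        \State Set $w=Dy^{j,k}+v^{j,k}$
    \EndFor
    \State Update $D$ and $w$ by \eqref{eq:means} and \eqref{eq:rescale}
\EndFor
\State \Return $(\bar y,\bar v)=\sum_{j,k}\omega_j(y^{j,k},v^{j,k})$, where $\omega_j=8^j\big/\bigl(K_j\sum_{l=1}^J8^l\bigr)$
\end{algorithmic}
\end{algorithm}

The total number of resolvents is $K:=\sum_jK_j$. It satisfies
\begin{equation}\label{eq:count}
    2^J\leq K\leq9\cdot2^{J(1+\gamma)} .
\end{equation}
One more stage multiplies $K$ by at most $5$, so stopping only at the end of a stage affects
only constants.

\subsection{Relation to splitting and interior-point iterations}

With the ordinary proximal map as predictor and a fixed $D$, the inner loop is the
Peaceman--Rachford iteration. For complementarity problems, \eqref{eq:explicit} keeps the
predictor on the curve $p_i|q_i|=\tau^2$, as in barrier-based splitting \cite{LMYZ}. A
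primal--dual interior-point method would use the weights $|q_i|/p_i=\rho_i^2$. RPC uses an
average of $\rho_i$ raised to the power $1-\gamma$, which for $r=\infty$ is the square root of the
interior-point weight. The reason is that \eqref{eq:certificate} controls an $\ell_1$ distance
with weights $\rho_i$. Together with a bound on the entries, this controls a squared
Euclidean distance with the same weights, but not one with the weights $\rho_i^2$.

For the AVE, the corrector \eqref{eq:ave-solve} is a generalized Newton system in which the
sign matrix is replaced by a diagonal matrix with entries in $(-1,1)$. A stage needs one
factorization, and an iteration needs one solve with the factors and $O(n)$ scalar
operations. If $A$ is banded, such a solve has the same order of cost as a product with $A$.

\section{Convergence and rate analysis}\label{sec:convergence}

\subsection{The accelerated gap bound}

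Fix a test pair $(\xi,\eta)$. Let $\overline\Psi_j$ be the mean of $\Psi(y^{j,k},v^{j,k};\xi,\eta)$
over stage $j$. With $D$ and $w$ taken at the start of that stage, set
\[
    R_j:=\|w-D\xi-\eta\|_{D^{-1}}^2,\qquad
    S_j:=\avg\sum_{i=1}^n\Bigl(\rho_i^k|\xi_i-p_i^k|+\frac{|\eta_i-q_i^k|}{\rho_i^k}\Bigr),\qquad
    \tau_j:=2^{-j}.
\]

\begin{lemma}[Stage estimate]\label{lem:stage}
For every $j\geq1$,
\begin{equation}\label{eq:stage}
    \overline\Psi_j+\tau_jS_j\leq3n\tau_j^2+\frac{R_j}{4K_j}.
\end{equation}
\end{lemma}

\begin{proof}
Consider one iteration, which maps $w=Dp+q$ to $w'=Dy+v$. Apply the identity
\[
    \|Da+c\|_{D^{-1}}^2-\|Da-c\|_{D^{-1}}^2=4\langle a,c\rangle
\]
to $(p-\xi,q-\eta)$ and to $(y-\xi,v-\eta)$. Since $Dp-q=Dy-v$, subtraction gives
\[
    \tfrac14\|w-D\xi-\eta\|_{D^{-1}}^2-\tfrac14\|w'-D\xi-\eta\|_{D^{-1}}^2
    =\langle p-\xi,q-\eta\rangle-\langle y-\xi,v-\eta\rangle .
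\]
By \eqref{eq:gap}, the right-hand side equals
\[
    \Psi(y,v;\xi,\eta)+\langle p-\xi,q-\eta\rangle+G(\xi)+G^*(\eta)-\langle\xi,\eta\rangle .
\]
Apply Lemma~\ref{lem:certificate} to each coordinate, sum over the stage and divide by $K_j$.
\end{proof}

The next lemma shows that the new metric converts $S_j$ into a bound on $R_{j+1}$. For
$r<\infty$, let
\begin{equation}\label{eq:Gamma}
    \Gamma:=\max\{1,\|\xi\|_{(r)},\|\eta\|_{(r)}\}^r .
\end{equation}
For $r=\infty$, we require $\|\xi\|_\infty\leq1$ and $\|\eta\|_\infty\leq1$, and set $\Gamma:=1$.

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $V_0:=n\Gamma$ and $V_j:=\tau_jS_j+4n\Gamma\tau_j^2$ for $j\geq1$. Then
\begin{equation}\label{eq:radius}
    R_{j+1}\leq4\tau_j^{-1-\gamma}V_j\qquad(j\geq0).
\end{equation}
\end{lemma}

\begin{proof}
Since $r\geq2$, we have $R_1=\|\xi+\eta\|^2\leq4n\Gamma$. Let $j\geq1$ and $\tau=\tau_j$. The triangle
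inequality and the bound $\avg(1/\rho^k)\geq1/h$ give
\begin{equation}\label{eq:l1}
    \sum_{i=1}^n\Bigl(h_i|\xi_i-\hat p_i|+\frac{|\eta_i-\hat q_i|}{h_i}\Bigr)\leq S_j .
\end{equation}
Fix $i$, and put $d_i=h_i^{1-\gamma}$ and $\theta=(h_i/\tau)^\gamma$. If $|\xi_i|\leq\theta$, then
$|\xi_i-\tilde p_i|$ is at most $2\theta$ and at most $|\xi_i-\hat p_i|$. Hence
\[
    d_i(\xi_i-\tilde p_i)^2\leq2\tau^{-\gamma}h_i|\xi_i-\hat p_i| .
\]
The case $|\xi_i|>\theta$ occurs only for $r<\infty$. Since $(r-2)\gamma=1-\gamma$, it gives
\[
    d_i(\xi_i-\tilde p_i)^2\leq4d_i\xi_i^2\leq4d_i\theta^{2-r}|\xi_i|^r=4\tau^{1-\gamma}|\xi_i|^r .
\]
The same argument, with $1/h_i$ in place of $h_i$, bounds $(\eta_i-\tilde q_i)^2/d_i$. Summing and
using \eqref{eq:l1}, we obtain
\[
    R_{j+1}\leq2\sum_{i=1}^n\Bigl(d_i(\xi_i-\tilde p_i)^2+\frac{(\eta_i-\tilde q_i)^2}{d_i}\Bigr)
    \leq4\tau^{-\gamma}S_j+16n\Gamma\tau^{1-\gamma},
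\]
which is \eqref{eq:radius}.
\end{proof}

From here on, iterates and test pairs are expressed in the original variables.

\begin{theorem}[Accelerated rate]\label{thm:main}
Let $F$ be maximal monotone, let $G$ satisfy \eqref{eq:nondegenerate}, and run RPC with
$\alpha,\beta>0$ and $r\in[2,\infty]$. It uses $K$ resolvents in at most $\log_2K$ metrics. For
every test pair with $\|\xi\|_{(r)}\leq\alpha$ and $\|\eta\|_{(r)}\leq\beta$,
\begin{equation}\label{eq:main}
    \sum_{j,k}\omega_j\,\Psi(y^{j,k},v^{j,k};\xi,\eta)
    \leq\varepsilon_K:=14\,n\alpha\beta\Bigl(\frac9K\Bigr)^{2-2/r}.
\end{equation}
In particular, $\varepsilon_K=1134\,n\alpha\beta/K^2$ for $r=\infty$. For $r<\infty$, the bound holds
for every test pair after multiplication by
$\max\{1,\|\xi\|_{(r)}/\alpha,\|\eta\|_{(r)}/\beta\}^r$.
\end{theorem}

\begin{proof}
By normalization, assume $\alpha=\beta=1$. Since $K_j\geq8\tau_{j-1}^{-1-\gamma}$,
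Lemmas~\ref{lem:stage} and~\ref{lem:rescale} give
\begin{equation}\label{eq:recursion}
    \overline\Psi_j+V_j\leq7n\Gamma\,4^{-j}+\tfrac18V_{j-1}.
\end{equation}
Multiply by $8^j$ and sum over $j=1,\ldots,J$. The terms $V_j$ telescope, and $V_J\geq0$, so
\[
    \sum_{j=1}^J8^j\,\overline\Psi_j\leq7n\Gamma(2^{J+1}-2)+n\Gamma\leq14n\Gamma\,2^J .
\]
Dividing by $\sum_j8^j\geq8^J$ bounds the left-hand side of \eqref{eq:main} by
$14n\Gamma4^{-J}$. Finally, \eqref{eq:count} gives $J\leq\log_2K$ and
$4^{-J}\leq(9/K)^{2/(1+\gamma)}$, and $2/(1+\gamma)=2-2/r$.
\end{proof}

For $r=2$ the metric never changes, and \eqref{eq:main} is the classical rate. Every $r>2$
gives a larger exponent. For finite $r$, underestimating the size of the solution changes the
constant but not the exponent.

\subsection{Error bound under a positive margin}

Let $\sigma_{\min}(A)\geq1+m$ with $m>0$. Then $x\mapsto A^{-1}(|x|+b)$ is a contraction, so the
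AVE has a unique solution $x^*$. If moreover $\sym(A)\succeq(1+m)I$, the inner product of
\eqref{eq:ave} with $x^*$ gives $m\|x^*\|^2+2\|(x^*)^-\|^2\leq\|b\|\,\|x^*\|$. Hence
\[
    \|x^*\|\leq\frac{\|b\|}{m},\qquad\|(x^*)^-\|\leq\frac{\|b\|}{\sqrt m}.
\]
We call $x^*$ \emph{$\chi$-delocalized} if no coordinate exceeds $\chi$ times an equal share of
these two bounds, that is,
\begin{equation}\label{eq:delocalized}
    -\frac{\chi\|b\|}{\sqrt{mn}}\leq x_i^*\leq\frac{\chi\|b\|}{m\sqrt n},\qquad i=1,\ldots,n.
\end{equation}

\begin{theorem}[AVE error]\label{thm:ave}
Apply RPC to the splitting of Proposition~\ref{prop:ave}, and let $\bar x=\bar y+\bar v$.
\begin{enumerate}
\item[(i)] If $\sigma_{\min}(A)\geq1+m$ with $m>0$, $\|(x^*)^+\|_{(r)}\leq\alpha$ and
$\|(x^*)^-\|_{(r)}\leq\beta$, then
\begin{equation}\label{eq:ave-error}
    m\|\bar x-x^*\|^2\leq28\,n\alpha\beta\Bigl(\frac9K\Bigr)^{2-2/r}.
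\end{equation}
\item[(ii)] If $\sym(A)\succeq(1+m)I$ with $m>0$, $b\neq0$ and \eqref{eq:delocalized} holds, then the
choice $r=\infty$, $\alpha=\chi\|b\|/(m\sqrt n)$, $\beta=\sqrt m\,\alpha$ gives
\begin{equation}\label{eq:quarter}
    \|\bar x-x^*\|\leq\frac{48\chi}{m^{1/4}K}\cdot\frac{\|b\|}{m}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $(\xi,\eta)=((x^*)^+,-(x^*)^-)$ in Theorem~\ref{thm:main}. By \eqref{eq:gap-solution} and
\eqref{eq:strong}, each gap in \eqref{eq:main} is at least $\frac m2\|y^{j,k}+v^{j,k}-x^*\|^2$.
Convexity of the squared norm proves (i). In (ii), $n\alpha\beta=\chi^2\|b\|^2m^{-3/2}$ and
$9\sqrt{28}<48$.
\end{proof}

The bound \eqref{eq:quarter} involves neither $n$ nor $\|A\|$, so it is insensitive to the
skew-symmetric part. Part (i) also gives a square-root saving when $\Phi$ is not monotone. If
$\|x^*\|_\infty\leq\alpha=\beta$, the root-mean-square error is at most $48\alpha/(\sqrt m\,K)$,
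whereas the Picard contraction factor $(1+m)^{-1}$ needs of order $1/m$ solves to guarantee a
fixed reduction. Both bounds are sublinear in $K$, so linearly convergent methods are
eventually better for a fixed $m$.

\subsection{Other structured nonsmooth problems}

\begin{corollary}\label{cor:applications}
Run RPC with $r=\infty$, so that $\varepsilon_K=1134\,n\alpha\beta/K^2$.
\begin{enumerate}
\item[(i)] Let $F=\partial f$ with $f$ closed, proper and convex, and let each $g_i$ be
$\beta$-Lipschitz on $\R$. If $f+G$ has a minimizer with $\|y^*\|_\infty\leq\alpha$, then
\[
    (f+G)(\bar y)-\min(f+G)\leq\varepsilon_K .
\]
\item[(ii)] Let $\C$ be affine and let $G$ be the indicator of $\R^n_+$. If there is a solution pair
$(y^*,-s^*)$ with $\|y^*\|_\infty\leq\alpha/2$ and $\|s^*\|_\infty\leq\beta/2$, then
$(\bar y,\bar v)\in\C$, and $\bar s=-\bar v$ satisfies
\[
    |\langle\bar y,\bar s\rangle|\leq\varepsilon_K,\qquad
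    \beta\|\bar y^-\|_1+\alpha\|\bar s^-\|_1\leq2\varepsilon_K .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Affine $g_i$ are modified as described after \eqref{eq:nondegenerate}. Take $\xi=y^*$ and
$\eta\in\partial G(\bar y)$. On $\C$ we have $\langle\xi-y,v\rangle\geq f(y)-f(\xi)$. By convexity of
$f$, the left-hand side of \eqref{eq:main} is at least
$f(\bar y)+\langle\bar y,\eta\rangle-G^*(\eta)-(f+G)(y^*)$, and
$\langle\bar y,\eta\rangle-G^*(\eta)=G(\bar y)$.

(ii) By monotonicity, $-\langle y,v\rangle$ is convex on the affine set $\C$. Hence
$\Psi(\bar y,\bar v;\xi,\eta)\leq\varepsilon_K$. Put $P=\beta\|\bar y^-\|_1+\alpha\|\bar s^-\|_1$.
Maximizing over $\xi\in[0,\alpha]^n$ and $\eta\in[-\beta,0]^n$ gives
$\langle\bar y,\bar s\rangle+P\leq\varepsilon_K$. Monotonicity also gives
$\langle\bar y,\bar s\rangle\geq\langle\bar y,s^*\rangle+\langle y^*,\bar s\rangle\geq-P/2$. The two
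inequalities imply the claim.
\end{proof}

Part (ii) contains monotone linear complementarity problems and linear programs. For a
linear program, $\C$ consists of the primal and dual equality constraints,
$\langle\bar y,\bar s\rangle$ is the duality gap, and the corrector is a weighted least-squares
problem.

\paragraph{Example.}
Consider maximum flow in a directed graph with $n$ unit-capacity arcs. Let $y$ range over the
potential differences with unit drop from source to sink, and let $v$ range over the arc
vectors that conserve flow at all other nodes. This defines an affine $\C$ on which
$\langle y,v\rangle$ is the flow value $\val(v)$, and the corrector is a Laplacian solve. Take
$g_i(t)=t^+$, $r=\infty$, $\alpha=2$ and $\beta=1$. As in (ii),
\[
    \textstyle\sum_i\bar y_i^+-\bigl(\val(\bar v)-2\sum_i\operatorname{dist}(\bar v_i,[0,1])\bigr)\leq2268\,n/K^2 .
\]
The first sum is at least the maximum flow value. Clipping $\bar v$ to $[0,1]^n$ and keeping the
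source--sink paths of a path decomposition gives a feasible flow whose value is at least the
term in parentheses. Thus $O(n^{1/3})$ Laplacian solves leave only $O(n^{1/3})$ units of flow
to be augmented. Kathuria, Liu and Sidford \cite{KLS} obtained this exponent with an
interior-point method based on mixed $\ell_2$--$\ell_p$ flows. Faster sequential algorithms
are now known \cite{CKL}, and the example only shows that the general bound is strong enough
to reach that exponent with linear solves alone.

\section{A matching lower bound}\label{sec:lower}

\paragraph{Setup.}
A method is given $n$, $m$ and $b$, and it knows that $\sym(A)\succeq(1+m)I$. A \emph{query}
consists of $d\in[0,\infty]^n$ and $c\in\R^n$. It returns $y$ and $Ay$, where $y$ is the unique
solution of
\begin{equation}\label{eq:query}
    ((A-I)y)_i+d_iy_i=c_i\quad(d_i<\infty),\qquad y_i=c_i\quad(d_i=\infty).
\end{equation}
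This includes products with $A$, generalized Newton steps, Picard steps and the corrector
\eqref{eq:ave-solve}. The method has no other access to $A$, and all other computation is
free.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let the integer $K\geq1$ and
$m>0$ satisfy $\sigma:=2^{25}mK^2\leq1$, let $n\geq CK^6$ be a multiple of $4$, and let $b=4m\one$.
For every deterministic method that makes at most $K$ queries and outputs $\hat x$, there is
a matrix $A$ with $\sym(A)\succeq(1+m)I$ whose solution $x^*$ lies in $[-\sigma,3]^n$, has at most
$n/K^2$ negative entries, and satisfies
\begin{equation}\label{eq:lower}
    \|\hat x-x^*\|\geq\frac{\sqrt n}{2}=\frac{\|b\|}{8m}.
\end{equation}
\end{theorem}

This instance satisfies the hypothesis of Theorem~\ref{thm:ave}(i) with $\alpha=3$ and
$\beta=\sigma K^{-2/r}$, and \eqref{eq:lower} gives
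$m\|\hat x-x^*\|^2\geq2^{-29}n\alpha\beta K^{-2+2/r}$. Hence, for every $r\in[2,\infty]$, the bound
\eqref{eq:ave-error} cannot be improved uniformly in $m$ and $n$ by more than a constant. The
same holds for \eqref{eq:main}, from which it was derived. For $m\leq2^{-52}$, take instead
$K=\lfloor2^{-13}m^{-1/4}\rfloor$. Then $\sigma\leq\sqrt m$, so \eqref{eq:delocalized} holds with
$\chi=1$. Thus the order $m^{-1/4}$ in \eqref{eq:quarter} is optimal at any fixed relative
accuracy below $1/8$.

The proof uses a resisting oracle \cite{NY}. Its perturbations are vertices of polytopes with
few equality constraints, a device familiar from discrepancy theory \cite{BF}.

\begin{proof}
Write $A=(1+2m)I+N$ and $\psi(t)=2mt+2\min\{t,0\}$, so that the AVE reads $Nx+\psi(x)=b$. An
answer to a query is equivalent to a pair $(y,w)$ with $w=Ny$. With $\lambda_i=d_i+2m$,
condition \eqref{eq:query} becomes $w_i+\lambda_iy_i=c_i$, or $y_i=c_i$ if $\lambda_i=\infty$. On pairs
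define the symmetric form
\[
    [(y,w),(y',w')]:=\tfrac12\bigl(\langle y,w'\rangle+\langle y',w\rangle\bigr).
\]
Call a subspace \emph{positive} if the form is positive definite on it. A linear map from a
subspace $Y$ to $\R^n=Y\oplus Y^\perp$, with components $N_{11}$ and $N_{21}$, extends to
\begin{equation}\label{eq:extension}
    N=\begin{pmatrix}N_{11}&-N_{21}^\top\\ N_{21}&I\end{pmatrix},\qquad
    \sym(N)=\begin{pmatrix}\sym(N_{11})&0\\0&I\end{pmatrix}.
\end{equation}
A positive subspace contains no nonzero pair $(0,w)$. It therefore lies in the graph of a
matrix with positive definite symmetric part.

Set
\[
    L=2K+3,\qquad f_1=\frac1{8K},\qquad f_2=\frac{m}{8\sigma K}=\frac{2^{-28}}{K^3},\qquad
    Z=2^{12}mK=\frac{2^{-13}\sigma}{K}.
\]
We choose $C$ so large that
\begin{equation}\label{eq:large-n}
    L\leq f_2n/96,\qquad2\sigma\sqrt{KL}\leq m\sqrt n/4 .
\end{equation}

\emph{Step 1: the invariant.} We maintain a subspace $W$ containing all answers given so far, a
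candidate pair $\zeta=(x,u)$, and a set of \emph{free} coordinates. After $k\leq K$ queries,
\begin{equation}\label{eq:invariant}
    \dim W\leq k,\qquad W\text{ is positive},\qquad[W,\zeta]=0,\qquad
    (2-k/K)mn\leq[\zeta,\zeta]\leq2mn .
\end{equation}
In addition, at most $kn/(16K)$ coordinates are not free, free coordinates satisfy
$1\leq x_i\leq1+k/(8K)$, and $x\in[-\sigma,2]^n$. Initially $W=\{0\}$, $x=\one$,
$u=b-\psi(x)=2m\one$, and every coordinate is free.

\emph{Step 2: the perturbation.} Consider a new query. The subspace $W+\spn\{\zeta\}$ is positive.
Extend it by \eqref{eq:extension}, and let $\pi^0$ be the answer that the resulting matrix would
give. Write $\pi^0=\pi^W+\pi$ with $\pi^W\in W$ and $[\pi,W]=0$. If $\pi=0$, report $\pi^0$ and change
nothing. Otherwise, since the graph of the extension is positive,
\begin{equation}\label{eq:cs}
    [\pi,\pi]>0,\qquad[\pi,\zeta]^2\leq2mn\,[\pi,\pi].
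\end{equation}
At least $n/2$ coordinates are free. Hence there is a set $H$ of $n/4$ free coordinates for
which one of the following cases holds.
\begin{itemize}
\item Case 1: $\lambda_i\geq Z$ on $H$. Put $f=f_1$ and $s=0$.
\item Case 2: $\lambda_i<Z$ on $H$. Put $f=f_2$ and $s=\sigma$.
\end{itemize}
For $i\in H$, let $\kappa_i=2m+2s/(x_i+s)$. This is the slope of the chord of $\psi$ between $-s$
and $x_i$. For a vector $\delta$ supported on $H$, define
\[
    \Delta=(\delta,-\kappa\delta),\qquad
    \nu=\begin{cases}(\delta/\lambda,-\delta)&\text{in Case 1},\\ (\delta,-\lambda\delta)&\text{in Case 2},\end{cases}
\]
where $1/\infty=0$ and all entries outside $H$ are zero. The pair $\nu$ solves the query
equations with $c=0$.

Let $\delta$ be a vertex of the polytope defined by the bounds $-x_i-s\leq\delta_i\leq f$ on $H$,
the equation $\sum_i\delta_i=0$, and the requirement that $\Delta$ and $\nu$ be orthogonal, in the
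form $[\cdot,\cdot]$, to $W+\spn\{\pi,\zeta\}$. This polytope contains $0$ and has at most $L$
equality constraints. Thus at most $L$ entries of $\delta$ on $H$ lie strictly between their
bounds.

Let $n_0$ entries be at their lower bound, whose magnitude is between $1$ and $3$. Since
$\|\delta^-\|_1=\|\delta^+\|_1\leq fn/4$, we have $n_0\leq fn/4$, and so $n_0+L\leq fn/2\leq n/16$.
Therefore
\[
    3(n_0+L)\geq\|\delta^-\|_1=\|\delta^+\|_1\geq f(n/4-n_0-L)\geq fn/8 .
\]
With \eqref{eq:large-n}, this gives $n_0\geq fn/32$. Hence
\begin{equation}\label{eq:delta}
    fn/32\leq\|\delta\|^2\leq\|\delta\|_\infty\|\delta\|_1\leq3fn/2 .
\end{equation}
In Case 1, $|[\nu,\Delta]|\geq\|\delta\|^2/2$ and $|[\nu,\nu]|\leq\|\delta\|^2/Z$. In Case 2,
$\kappa_i\geq2\sigma/3$, so $|[\nu,\Delta]|\geq\sigma\|\delta\|^2/3$ and $|[\nu,\nu]|\leq Z\|\delta\|^2$. By
\eqref{eq:delta},
\begin{equation}\label{eq:ratio}
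    \frac{2mn\,|[\nu,\nu]|}{[\nu,\Delta]^2}\leq
    \begin{cases}2048\,mK/Z=1/2&\text{in Case 1},\\ 4608\,KZ/\sigma=9/16&\text{in Case 2}.\end{cases}
\end{equation}

\emph{Step 3: the answer.} Put $t=-[\pi,\zeta]/[\nu,\Delta]$ and report $\pi^0+t\nu$, which solves the
query equations. Add $\pi':=\pi+t\nu$ to $W$ and replace $\zeta$ by $\zeta+\Delta$. The coordinates of
$H$ with $\delta_i<f$ cease to be free.

By construction, $\pi'$ and $\zeta+\Delta$ are orthogonal to the old $W$ and to each other. By
\eqref{eq:cs} and \eqref{eq:ratio},
\[
    [\pi',\pi']=[\pi,\pi]+t^2[\nu,\nu]\geq\tfrac7{16}[\pi,\pi]>0,
\]
so the new $W$ is positive. The value $[\zeta,\zeta]$ decreases by $\sum_i\kappa_i\delta_i^2$. Since
$\kappa_i=2m$ in Case 1 and $\kappa_i\leq3\sigma$ in Case 2, \eqref{eq:delta} bounds this decrease by
$mn/K$. At most $fn/2\leq n/(16K)$ coordinates cease to be free, and they end in $[-s,2]$. The
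other free coordinates increase by at most $1/(8K)$. This restores the invariant. Negative
entries arise only in Case 2, so there are at most $Kf_2n/2\leq n/K^2$ of them at the end.

\emph{Step 4: the residual of the candidate.} Let $e=b-\psi(x)-u$, which is initially zero. For
$i\in H$, a step changes $e_i$ by
\[
    (\kappa_i-2m)\delta_i-2\min\{x_i+\delta_i,0\}.
\]
This vanishes in Case 1. In Case 2 it vanishes at the lower bound, and it lies in
$[0,2\sigma f_2]=[0,m/(4K)]$ at the upper bound. Between the bounds its magnitude is at most
$2\sigma$. The last situation occurs at most once for each coordinate, and at most $KL$ times in
total. By \eqref{eq:large-n}, the final residual satisfies
\begin{equation}\label{eq:residual}
    \|e\|\leq m\sqrt n/4+2\sigma\sqrt{KL}\leq m\sqrt n/2 .
\end{equation}

\emph{Step 5: two consistent instances.} After the last query, fix $n/2$ free coordinates.
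Consider the vectors in $[-1,1]^n$ that are supported on them and are Euclidean-orthogonal to
both components of every pair in $W+\spn\{\zeta\}$. This imposes at most $L$ further equations,
so a vertex $z$ of this polytope satisfies $n/4\leq\|z\|^2\leq n/2$. For $a\in\{-1,1\}$, put
$x^{(a)}=x+az\in[-\sigma,3]^n$. The modified coordinates remain nonnegative, and hence
\[
    \zeta^{(a)}:=\bigl(x^{(a)},\,b-\psi(x^{(a)})\bigr)=(x+az,\ u+e-2maz).
\]
Let $(y,w)=\pi+t\zeta^{(a)}$ with arbitrary $\pi\in W$ and $t\in\R$. Since $\langle y,z\rangle=ta\|z\|^2$,
we have $|t|\,\|z\|\leq\|y\|$. By \eqref{eq:invariant}, $[\zeta,\zeta]\geq mn\geq2m\|z\|^2$, and by
\eqref{eq:residual}, $\|e\|\leq m\|z\|$. Therefore
\[
    \langle y,w\rangle=[\pi,\pi]+t^2\bigl([\zeta,\zeta]-2m\|z\|^2\bigr)+t\langle y,e\rangle\geq-m\|y\|^2 .
\]
If $y=0$, then $t=0$, and $\pi=0$ because $W$ is positive. So $W+\spn\{\zeta^{(a)}\}$ is the graph of
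a linear map, and \eqref{eq:extension} extends it to a matrix $N^{(a)}$ with
$\sym(N^{(a)})\succeq-mI$.

The matrix $A^{(a)}=(1+2m)I+N^{(a)}$ satisfies $\sym(A^{(a)})\succeq(1+m)I$, reproduces every
reported answer, and has the solution $x^{(a)}$. The method gives the same output for both
signs, while $\|x^{(1)}-x^{(-1)}\|=2\|z\|\geq\sqrt n$. Hence \eqref{eq:lower} holds for one of the
two matrices.
\end{proof}

\section{Conclusion}

When one term of a monotone inclusion is a separable subdifferential and the solution has
known entrywise bounds, logarithmically many diagonal rescalings improve the gap of a
splitting method from $O(K^{-1})$ to $O(K^{-2})$. For monotone AVEs with delocalized
solutions, the worst-case number of linear solves at a small fixed accuracy is of order
$m^{-1/4}$, among deterministic transpose-free methods in high dimension. The results are
theoretical: we assumed exact predictors and correctors, did not optimize the constants, and
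report no experiments. Inexact correctors, block-separable terms and lower bounds for
randomized methods are not treated here.

\end{document}
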